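# Hearing Independence in the Diffusion Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

When a density factorizes, the eigenvalues of its diffusion generator are sums of the eigenvalues for its marginals. We ask whether the converse holds. For smooth positive densities on a product of compact connected spaces, and for the continuous-time operator in the Fokker–Planck normalization, we prove that it does. Finitely many eigenvalues suffice, their number depends only on the marginals, and dependence always lowers the first eigenvalue that it changes. The drop in selected eigenvalues bounds the squared error of the factorized eigenfunctions. Given a lower bound on the density, this bound is linear, and for scalar blocks on a box no lower bound is needed. On closed manifolds, with a bounded density ratio and a generic non-resonance condition, the drop is comparable to the mutual information once enough eigenvalues are included. Other density-dependent normalizations inherit these results if one factorizes the stationary density. If one factorizes the data density instead, we give marginals for which no finite number of eigenvalues certifies independence.

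## 1 Introduction

Diffusion maps describe a distribution through the slowest modes of a random walk on it. These modes are hard to estimate in high dimension, and one remedy is to split the variables into blocks. Amizadeh, Valizadegan and Hauskrecht [2] replace a density $p$ by the product $q$ of its block marginals. They assemble the eigenfunctions for $q$ from those of the blocks, and bound the resulting bias by a multiple of $D_{KL}(p\|q)$.

This paper reverses the direction of that analysis. Suppose that the factorized model predicts the leading *eigenvalues* correctly. Must its eigenfunctions be correct too? Must the blocks be independent? In the words of Kac [12], can one hear independence?

A small example shows what to expect. Let $p$ be a smooth positive density on $[0,2]\times[0,1]$ with uniform marginals, and consider the generator $-\Delta-\nabla\log p\cdot\nabla$. Testing with $\cos(\pi x/2)$ shows that its spectral gap is at most $\pi^2/4$. It turns out that equality holds only if the coordinates are independent.

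For blocks of higher dimension the gap is not enough, since dependence can hide behind any number of slow independent modes. Higher eigenvalues have no variational comparison of this kind, and dependence moves them both up and down. We show that they nevertheless obey a lexicographic comparison, which can be made quantitative.

For smooth positive densities on compact connected blocks, in the Fokker–Planck normalization, we obtain three results.

- A *spectral deficit*, computed from eigenvalues alone, bounds the error of the factorized diffusion map. The constant depends on the marginals, the number of modes and a lower bound on $p/q$. The lower bound is unnecessary when all blocks are intervals (Theorem 1).
- Finitely many eigenvalues decide whether $p=q$ (Theorem 2). For $k$ intervals, $k-1$ of them suffice (Corollary 1).
- For blocks without boundary and $p/q$ bounded above and below, a deficit with enough terms bounds $D_{KL}(p\|q)$. In the absence of resonances the two are comparable (Theorem 3).

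The normalization matters. The operator in [2] has stationary density proportional to $p^2$. Our results apply to it when this stationary density is the one that is factorized. Theorem 4 shows that the finite criterion fails without this change.

## 2 Related Work

The forward implication, from independence to a separable spectrum, appears in Nadler et al. [15]. It underlies spectral independent component analysis [18], large-scale semi-supervised learning [10], and the factorized maps of [2]. Zhang, Moscovich and Singer [19] use approximate additivity of eigenvalues to screen candidate product eigenvectors, assuming independent latent variables. We have not found the converse in this literature. Its Gaussian analogue is the classical fact that a covariance matrix whose eigenvalues are its diagonal entries is diagonal.

The closest work in technique concerns the stability of spectral gaps. Courtade, Fathi and Pananjady [7] show that a normalized measure with nearly Gaussian Poincaré constant is nearly Gaussian. Under a curvature assumption, an extremal gap forces a Gaussian factor [4], and this is stable [6, 8]. Serres treats other reference measures [16], and higher eigenvalues in dimension one [17].

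The case $r=1$ of our Lemma 2 is essentially the approximate integration by parts of [6, Lemma 2.3] and [16, Theorem 8], and we claim no novelty for it. The stability theorem of [16] controls the law of one eigenfunction. For a marginal eigenfunction this law is the same under $p$ and $q$, so it does not detect dependence. Our contribution is an induction through the whole spectrum, which controls the joint law for arbitrary smooth positive marginals and needs no curvature assumption.

Separability has also been studied in inverse spectral theory, in the tradition of Ambarzumian [1]. Under assumptions on the lattice and the potentials, a periodic potential that is Floquet isospectral to a separable one is separable [9, 11]. Liu [14] proves discrete versions from a single Fermi variety. Those theorems allow any separable comparison potential and use a continuum of boundary conditions. We compare with the product of the marginals and use finitely many eigenvalues of one operator, on general compact blocks.

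The residual estimates in Lemma 4 and the quadratic identity in Appendix A.5 are standard tools of eigenvalue approximation [3, 13].

## 3 Diffusion Framework

Let $M=M_1\times\dots\times M_k$, $k\ge2$, carry the product metric. Each *block* $M_i$ is a Euclidean box or a compact connected smooth Riemannian manifold with smooth or empty boundary, and has positive dimension. Throughout, $p$ is a probability density that is smooth and strictly positive on all of $M$. Its block marginals are $p_i$, and

$$q=\prod_i p_i,\qquad h=p/q,\qquad I(p)=D_{KL}(p\|q).$$

Write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$. On $H^1(M)$ define

$$Q_p(u,v)=\int\nabla u\cdot\nabla v\;p,\qquad \|v\|_H^2=Q_p(v,v)+\|v\|_p^2 .$$

The form $Q_p$ defines the Neumann operator $L_p=-\Delta-\nabla\log p\cdot\nabla$ and the diffusion operator $A_p^t=e^{-tL_p}$. We call the eigenvalues $0=\nu_1(p)<\nu_2(p)\le\cdots$ of $L_p$ its *rates*. The eigenvalues of $A^t_p$ are then $e^{-t\nu_m(p)}$. Let $\psi_1,\psi_2,\dots$ be corresponding orthonormal eigenfunctions.

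In the construction of Coifman and Lafon [5], the Gaussian kernel is divided by the $\alpha$-th powers of the degrees before its rows are normalized. The small-bandwidth generator is $L_s$, where

$$s\propto p^\beta,\qquad \beta=2-2\alpha .$$

We work with these limiting operators. Until Section 4.4 we take $\beta=1$, the Fokker–Planck normalization.

For each block, fix an orthonormal eigenbasis of $L_{p_i}$ that contains the constant $1$. We call its members *marginal eigenfunctions* and regard them as functions on $M$. The products $F=f_1\cdots f_k$, with one factor from each block, form an orthonormal eigenbasis of $L_q$. Their rates are $\nu_F=\sum_i\nu_{f_i}$. Following [2], we call them *multiplicative eigenfunctions*. The eigenspace of $L_q$ with rate $\theta$ is denoted $W_\theta$.

We use one standard regularity fact: for large $N$, the domain of $L_{p_i}^N$ embeds continuously in $C^1(M_i)$. For a box, this follows by reflecting evenly to a torus and applying Calderón–Zygmund estimates with bounded drift. Consequently:

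**(R)** Marginal eigenfunctions belong to $C^1(M_i)$. The eigenfunction expansion of a smooth function with compact support in the interior of $M_i$ converges in $C^1(M_i)$.

## 4 Hearing Independence

### 4.1 The Spectral Deficit

We compare the two spectra only at the places where a new marginal rate enters.

**Definition 1.** *Let $E_1<E_2<\cdots$ be the distinct positive rates of the marginal operators, called levels. Let $n_r$ be the number of multiplicative eigenfunctions with rate below $E_r$, so that $\nu_{n_r+1}(q)=E_r$. The spectral deficits are*

$$\delta_r=E_r-\nu_{n_r+1}(p),\qquad D_r=\max(0,\delta_1,\dots,\delta_r).$$

For $u\in W_\theta$, define the *residual*

$$R_u(v)=Q_p(u,v)-\theta\langle u,v\rangle_p ,$$

with norm dual to $\|\cdot\|_H$. For $u\neq0$, it vanishes exactly when $u$ is an eigenfunction of $L_p$ with rate $\theta$. Let $\rho_r$ be the largest residual norm of a marginal eigenfunction with rate at most $E_r$, and set $\rho_0=0$.

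Below, $\kappa>0$ is a lower bound for $h$. Unless stated otherwise, constants $C$ depend only on the blocks, the marginals, $r$ and $\kappa$. All proofs are in the Appendix.

**Lemma 1.** *Let $f$ be a marginal eigenfunction of block $i$.*

*(a) If $v$ depends only on $x_i$, then $R_f(v)=0$.*

*(b) If $w$ does not depend on $x_i$, then $R_f(w)=-\nu_f\langle f,w\rangle_p$.*

*(c) For $F=f_1\cdots f_k$ we have $R_F(v)=\sum_iR_{f_i}\big(v\prod_{j\ne i}f_j\big)$.*

*In particular, $\|R_F\|\le C\rho_{r-1}$ whenever $\nu_F<E_r$, with $C$ independent of $\kappa$.*

These identities drive an induction. Suppose that the marginal eigenfunctions below level $E_r$ are eigenfunctions of $L_p$. By (c), so are their products. If $\delta_r\le0$, these products exhaust the spectrum of $L_p$ below $E_r$. By (b), a marginal eigenfunction at level $E_r$ is orthogonal to all of them. By (a), its Rayleigh quotient is $E_r$, so it too is an eigenfunction.

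The next lemma shows that this step tolerates errors with no loss of exponent. Define the approximation error of the $m$-th eigenpair by

$$\mathcal E_{app}(m)=|\nu_m(p)-\nu_m(q)|^2+\inf_{u\in W_{\nu_m(q)}}\|\psi_m-u\|_H^2 .$$

**Lemma 2.** *Let $\epsilon_r=\rho_{r-1}+\sqrt{\max(\delta_r,0)}$. Then $\rho_r\le C\epsilon_r$, and $\mathcal E_{app}(m)\le C\epsilon_r^2$ for all $m\le n_r$. If every block is an interval, $C$ does not depend on $\kappa$.*

### 4.2 Error Analysis

**Theorem 1. Eigenvalues bound the approximation error:** *For every $r$ and every $m\le n_r$,*

$$\mathcal E_{app}(m)\le C\,D_r,\qquad \rho_r^2\le C\,D_r. \tag{1}$$

*If every block is an interval, $C$ depends only on the marginals and $r$.*

Theorem 1 plays the role of [2, Theorem 1], with the deficit in place of the divergence. It controls gradients as well as values, and its constant involves neither an eigengap of $p$ nor the smoothness of $p$.

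Section 5 shows that the deficit can be the better measure in both directions. It can vanish while $I(p)$ is positive. It also detects bottlenecks that change the diffusion map at arbitrarily small cost in $I(p)$.

### 4.3 Recognizing The Right Partition

**Theorem 2. Finitely many eigenvalues decide independence:**

*(a) If $D_r=0$, then $\nu_m(p)=\nu_m(q)$ for $m\le n_r+1$. Moreover, every multiplicative eigenfunction with rate below $E_{r+1}$ is an eigenfunction of $L_p$ with the same rate.*

*(b) There is an $r_0$, depending only on the blocks and the marginals, such that $D_{r_0}=0$ if and only if $p=q$.*

*(c) If $p\ne q$, the two sequences of rates differ, and $\nu_m(p)<\nu_m(q)$ at the first index where they do.*

In particular, $A_p^t$ and $A_q^t$ are isospectral for some $t>0$ only if the blocks are independent.

Part (c) also describes the greedy search of [2] on a box. Each split replaces the current factorized density by the product of its own marginals over a finer partition. So each split either leaves that density unchanged or strictly increases its sequence of rates in lexicographic order.

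Often one eigenvalue per block is enough.

**Corollary 1.** *Let $\theta_i$ be the spectral gap of $L_{p_i}$, with the blocks ordered so that $\theta_1\le\dots\le\theta_k$. Suppose that each block has an eigenfunction of rate $\theta_i$ with finitely many critical points, as holds for intervals. Then $p=q$ if and only if $\delta_r\le0$ for the at most $k-1$ indices $r$ with $E_r\in\{\theta_1,\dots,\theta_{k-1}\}$.*

We next compare the deficit with the mutual information. Call a level $E_l$ *non-resonant* if all functions in $W_{E_l}$ depend on one and the same block.

Rescaling the block metrics multiplies their rates by constants $\omega_1,\dots,\omega_k$. A resonance is a nontrivial linear equation in these constants, and there are countably many such equations. Hence all levels are non-resonant after almost every rescaling.

**Theorem 3. The deficit measures mutual information:** *Assume $\kappa\le h\le1/\kappa$.*

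*(a) For every $r$ we have $D_r\le C\sqrt{I(p)}$. If $E_1,\dots,E_r$ are non-resonant, then $D_r\le C\,I(p)$.*

*(b) Suppose that the blocks have no boundary, and that the gradients of the marginal eigenfunctions with rate at most $E_r$ span every tangent space of $M$. Then $I(p)\le C\,D_r$.*

For blocks without boundary, (R) and compactness show that the spanning condition holds for all large $r$. Under the hypotheses of (b) and non-resonance, therefore,

$$C^{-1}D_{KL}(p\|q)\;\le\;D_r\;\le\;C\,D_{KL}(p\|q). \tag{2}$$

Thus a fixed finite set of eigenvalues detects dependence at all spatial frequencies, and measures it up to constant factors.

### 4.4 The Role of Normalization

Let $\beta>0$; the operator of [2] has $\beta=2$. The density $p$ factorizes if and only if $s\propto p^\beta$ does. Theorems 1–3 apply unchanged to $s$ and the product of the marginals *of $s$*. These are the marginals of the data after weighting by $p^{\beta-1}$.

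Using the unweighted marginals instead compares $L_{p^\beta}$ with $L_{q^\beta}$. For this comparison Theorem 2 fails, even on a rectangle. (For $\beta=0$ the operator does not depend on $p$ at all.)

**Theorem 4. Failure for unweighted marginals:** *Let $\beta>0$ and $\beta\ne1$. There is a rectangle $[0,1]\times[0,\ell]$ on which the marginals $p_1\propto e^x$ and $p_2\propto e^y$ have the following property. For every $m\ge2$, some smooth positive $p\ne q$ with these marginals satisfies*

$$\nu_j(p^\beta)=\nu_j(q^\beta)\qquad\text{for all } j\le m .$$

*Another such density satisfies $\nu_j(p^\beta)>\nu_j(q^\beta)$ for all $2\le j\le m$.*

For $\beta=1$ and the same marginals, a single eigenvalue decides independence, by Corollary 1.

## 5 Examples

**Dependence behind slow modes:** Take $M_1=[0,\ell]\times[0,1]$ and $M_2=[0,1]$, with $p\propto1+\frac12\cos(\pi x_2)\cos(\pi y)$. The marginals are uniform. The density $p$ is the product of the uniform density in $x_1$ and a fixed density on the unit square, whose gap is some $\sigma\in(0,\pi^2]$.

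Below $\sigma$, both $L_p$ and $L_q$ have only the eigenfunctions $\cos(\pi ax_1/\ell)$. For large $\ell$, arbitrarily many deficits therefore vanish, while $I(p)$ is a fixed positive number. So $r_0$ cannot be bounded in terms of the dimensions alone.

**A cheap bottleneck:** Fix a circle inside $(0,\frac12)^2$. Let $0\le b<1$ be smooth, equal to $1-\tau^2$ on an annulus of width $\tau$ around the circle, and supported in an annulus of width $3\tau$. On the unit square set

$$p=1-b(x,y)+b(x-\tfrac12,y)+b(x,y-\tfrac12)-b(x-\tfrac12,y-\tfrac12).$$

The marginals are uniform, and $I(p)\le\int(p-1)^2=O(\tau)$.

A test function that passes from $1$ to $0$ across the thin annulus has energy $O(\tau)$ and variance bounded below. Hence $\nu_2(p)\to0$, whereas $\nu_2(q)=\pi^2$. So $\mathcal E_{app}(2)$ has no bound $C\,I(p)$ with $C$ depending only on the marginals. The bound (1) does hold with such a constant.

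**Rates that move upward:** Take circles of lengths $2\pi$ and $2\pi/\omega$, where $\omega^2=\sqrt2$, and let $h=1+\tau\cos2x\cos2\omega y$ with uniform marginals. All levels are non-resonant, and (2) gives $D_3\asymp\tau^2$ as $\tau\to0$.

The rate $\theta=1+\omega^2$ lies below $E_3=4$ and has multiplicity four. On its eigenspace, the first-order perturbation matrix is

$$\tfrac12\int(h-1)\,\Delta(FG)\,q=-2\theta\tau\int\cos2x\cos2\omega y\;FG\,q .$$

In the basis of products of sines and cosines it is diagonal, with entries $\pm\theta\tau/2$, two of each sign. Thus Theorem 2(c) cannot be strengthened to a termwise inequality. Also $\mathcal E_{app}(m)\gtrsim\tau^2$ for these modes, so the exponent in the first bound of (1) is optimal.

**A resonance:** On two circles of length $2\pi$, let $h=1+\tau\cos x\cos y$ with uniform marginals and small $\tau>0$. The test function $\cos x+\cos y$ gives $\delta_1\ge\tau/(2+\tau)$, while $I(p)\asymp\tau^2$. So the square root in Theorem 3(a) is needed at resonant levels.

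## 6 Conclusions

On compact connected blocks, factorization of the stationary density can be read from finitely many diffusion eigenvalues, once they are compared with those of its marginals. The same comparison bounds the bias of the factorized diffusion map.

Our results concern population operators in the zero-bandwidth limit. We do not claim dimension-free constants or finite-sample guarantees. We also leave one question open. For $\beta\neq1$ and unweighted marginals, Theorem 4 rules out a finite criterion in general, but it does not decide whether equality of the *entire* spectra forces independence.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Integrals of functions of $x_i$ involve only $p_i$, so (a) is the weak eigenvalue equation for $f$. Part (b) holds because $\nabla f\cdot\nabla w=0$.

For (c), put $F_i=\prod_{j\ne i}f_j$. Then $\nabla f_i\cdot\nabla(vF_i)=F_i\nabla f_i\cdot\nabla v$, and summing over $i$ gives $\nabla F\cdot\nabla v$. The zeroth-order terms add up to $\nu_FFv$.

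Finally, if $\nu_F<E_r$, every factor has residual norm at most $\rho_{r-1}$. Multiplication by $F_i$ is bounded for $\|\cdot\|_H$, with a bound that depends only on the $C^1$ norm of $F_i$. ∎

### A.2 Two Auxiliary Lemmas

**Lemma 3.** *Let $V$ be the span of the multiplicative eigenfunctions with rate below $E_r$. Then $\|u\|_p\ge c\|u\|_q$ on $V$, with $c=\sqrt\kappa$. If every block is an interval, there are $c,\rho_*>0$, depending only on the marginals and $r$, such that the same inequality holds whenever $\rho_{r-1}\le\rho_*$.*

*Proof.* The first claim is immediate. For the second, recall that on an interval the rates are simple and each eigenfunction has finitely many zeros.

Let $F\ne G$ be multiplicative eigenfunctions in $V$. Choose a block $i$ in which their factors $f,g$ differ, and write $FG=fgw$ with $w$ independent of $x_i$. Then

$$R_f(gw)-R_g(fw)=(\nu_g-\nu_f)\langle F,G\rangle_p .$$

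So the off-diagonal entries of the Gram matrix in $L^2(p)$ are $O(\rho_{r-1})$.

Choose $\eta>0$ so that each of the finitely many factors $f$ has marginal probability at most $1/(2k)$ of satisfying $|f|<\eta$. A union bound gives $\|F\|_p^2\ge\eta^{2k}/2$ for every $p$ with these marginals. For small $\rho_{r-1}$, the Gram matrix is therefore bounded below by $\eta^{2k}/4$. ∎

For $u\in W_\theta$ and $c_m=\langle u,\psi_m\rangle_p$, the spectral theorem gives

$$\|R_u\|^2=\sum_m c_m^2\,\frac{(\nu_m(p)-\theta)^2}{1+\nu_m(p)} . \tag{3}$$

**Lemma 4.** *Let $\gamma=\nu_{n+1}(q)-\nu_n(q)>0$, and let $V$ be the span of the first $n$ multiplicative eigenfunctions. Assume that:*

- *$\|u\|_p\ge c\|u\|_q$ on $V$;*
- *each of these $n$ functions has residual norm at most $\epsilon$;*
- *$\nu_{n+1}(p)\ge\nu_n(q)+\gamma/2$.*

*There are $\epsilon_0,C>0$, depending only on $c$ and $\nu_1(q),\dots,\nu_{n+1}(q)$, with the following property. If $0<\epsilon\le\epsilon_0$, then for each $m\le n$ some $u_m\in W_{\nu_m(q)}$ satisfies*

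$$|\nu_m(p)-\nu_m(q)|\le C\epsilon,\qquad\|\psi_m-u_m\|_H\le C\epsilon,\qquad\|u_m\|_q\le2/c .$$

*Proof.* Let $\theta$ range over the distinct values among $\nu_1(q),\dots,\nu_n(q)$. For $0<\eta\le1$, let $P_{\theta,\eta}$ be the spectral projection of $L_p$ for $[\theta-\eta,\theta+\eta]$.

If $\nu\ge0$ and $|\nu-\theta|>\eta$, then $(1+\nu)/|\nu-\theta|\le(2+\theta)/\eta$. By (3), for $u\in W_\theta$,

$$\|u-P_{\theta,\eta}u\|_H\le\frac{2+\theta}{\eta}\|R_u\|\le\frac{C_0\epsilon}{\eta}\|u\|_p,\qquad C_0=\frac{(2+\nu_n(q))\sqrt n}{c}. \tag{4}$$

Let $g$ be the minimum of $1$ and the gaps between distinct values among $\nu_1(q),\dots,\nu_{n+1}(q)$. Take $\eta=2C_0\epsilon$, and choose $\epsilon_0$ so that $\eta\le g/3$.

By (4), $\|P_{\theta,\eta}u\|_p\ge\frac12\|u\|_p$ on $W_\theta$. Hence $[\theta-\eta,\theta+\eta]$ contains at least $\dim W_\theta$ rates of $L_p$.

The larger intervals $[\theta-g/3,\theta+g/3]$ are disjoint and lie strictly below $\nu_{n+1}(p)$. Together they contain at most $n=\sum_\theta\dim W_\theta$ rates. All the counts are therefore exact, which proves the first bound.

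It also follows that $P_{\theta,\eta}=P_{\theta,g/3}$, and that this projection maps $W_\theta$ onto its whole range. For $\theta=\nu_m(q)$, write $\psi_m=P_{\theta,\eta}u_m$ with $u_m\in W_\theta$. Then $\|u_m\|_p\le2$, which gives the third bound. The second is (4) with $g/3$ in place of $\eta$. ∎

### A.3 Proofs of Lemma 2 and Theorem 1

Fix any $\epsilon>\epsilon_r$. It suffices to prove the bounds of Lemma 2 with $\epsilon$ in place of $\epsilon_r$.

Their left sides are bounded in terms of the marginals and $r$ alone. Indeed, $\|R_f\|^2\le\nu_f+\nu_f^2$ by Cauchy–Schwarz. Testing with functions of $x_1$ gives $\nu_m(p)\le\nu_m(p_1)$, and $\|\psi_m\|_H^2=1+\nu_m(p)$. We may therefore assume that $\epsilon$ is small.

Put $n=n_r$ and $E=E_r$, so that $\nu_{n+1}(p)\ge E-\epsilon^2$. By Lemmas 1 and 3, Lemma 4 applies with residual bound $C\epsilon$. It gives $\mathcal E_{app}(m)\le C\epsilon^2$ for $m\le n$, together with the functions $u_m$.

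Let $f$ be a marginal eigenfunction of block $i$ with rate $E$. We claim that

$$|\langle f,F\rangle_p|\le C\epsilon\qquad\text{whenever }\nu_F<E. \tag{5}$$

If $F$ depends only on $x_i$, the inner product is zero by orthogonality in $L^2(p_i)$. Otherwise $F=gw$, where $g$ is a nonconstant marginal eigenfunction of a block $j\ne i$, and $w$ does not depend on $x_j$. Then $fw$ does not depend on $x_j$ either, and Lemma 1(b) gives

$$R_g(fw)=-\nu_g\langle f,F\rangle_p .$$

Since $\|R_g\|\le\rho_{r-1}$, $\nu_g\ge E_1$ and $\|fw\|_H\le C$, this proves (5).

Let $c_m=\langle f,\psi_m\rangle_p$, so that $\sum_m c_m^2=1$. For $m\le n$, (5) and Lemma 4 give

$$|c_m|\le|\langle f,u_m\rangle_p|+\|\psi_m-u_m\|_p\le C\epsilon .$$

By Lemma 1(a), $\sum_mc_m^2(\nu_m(p)-E)=R_f(f)=0$. The positive and negative parts of this sum are thus equal, and

$$\sum_mc_m^2\,|\nu_m(p)-E|=2\sum_mc_m^2\,(E-\nu_m(p))_+\le2E\sum_{m\le n}c_m^2+2\epsilon^2\le C\epsilon^2 .$$

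Since $|\nu_m(p)-E|\le(1+E)(1+\nu_m(p))$, formula (3) yields $\|R_f\|^2\le C\epsilon^2$. Hence $\rho_r\le C\epsilon$.

The number $\kappa$ entered only through Lemma 3, so it is not needed for intervals. This proves Lemma 2. Theorem 1 follows by induction on $r$, starting from $\rho_0=0$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Here we apply the preceding results with $\kappa=\min h>0$.

**Part (a).** If $D_r=0$, then $\rho_r=0$ by Theorem 1. By Lemma 1, the $n_{r+1}$ multiplicative eigenfunctions with rate below $E_{r+1}$ are eigenfunctions of $L_p$. They are linearly independent, so

$$\nu_m(p)\le\nu_m(q)\qquad\text{for } m\le n_{r+1}. \tag{6}$$

Equality holds for $m\le n_r$ by Theorem 1, and for $m=n_r+1$ because $\delta_r\le0$.

**Part (b).** Let $f$ be a nonconstant marginal eigenfunction of block $i$ with $R_f=0$. Subtracting the equations $L_pf=\nu_ff$ and $L_qf=\nu_ff$ gives

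$$\nabla f\cdot\nabla h=0 . \tag{7}$$

Fix the coordinates $y$ outside block $i$, and let $\eta=\phi(h(\cdot,y))$ for a smooth function $\phi$. Then $\nabla f\cdot\nabla\eta=0$ on $M_i$. Testing the marginal eigenvalue equation against $\eta v$ gives

$$\int_{M_i}\eta\,(\nabla f\cdot\nabla v-\nu_ffv)\,p_i=0\qquad\text{for all } v\in C^1(M_i). \tag{8}$$

We now choose $r_0$. By (R), finitely many marginal eigenfunctions of block $i$ have gradients that span the tangent space at a chosen interior point. They then span on a small interior ball $B$ around it.

Choose $b\in C_c^\infty(B)$ with $\int b\,p_i=1$. The function $1-b$ has mean zero and equals $1$ outside $B$. By (R), some finite combination $w$ of nonconstant marginal eigenfunctions satisfies $w\ge\frac12$ outside $B$. Let $E_{r_0}$ be at least the rate of every eigenfunction used here, over all blocks. This choice depends only on the blocks and the marginals.

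Suppose $D_{r_0}=0$, so that $\rho_{r_0}=0$. By (7), $h(\cdot,y)$ equals a constant $c$ on $B$. Apply (8) with $v=1$ and $\eta=(h(\cdot,y)-c)^2$ to each eigenfunction occurring in $w$. This gives $\int\eta\,w\,p_i=0$.

Since $\eta$ vanishes on $B$ and $w\ge\frac12$ elsewhere, $\eta\equiv0$. Thus $h$ does not depend on $x_i$. This holds for every $i$, so $h=1$. The converse is immediate.

**Part (c).** If $p\ne q$, the sequences differ by (b). Let $m\ge2$ be the first index where they do, and suppose $\nu_m(p)>\nu_m(q)$. Choose $r$ with $E_r\le\nu_m(q)<E_{r+1}$. Then $n_r+1\le m\le n_{r+1}$, so $D_r=0$. This contradicts (6). ∎

**Proof of Corollary 1.** We first show that if $f$ has finitely many critical points and $R_f=0$, then $h$ does not depend on $x_i$.

Otherwise the range of some $h(\cdot,y)$ is a nondegenerate interval. We can then choose $\phi\ge0$ so that $\eta$ is not identically zero and vanishes near the critical points of $f$. Taking $v=e^{Tf}$ in (8) gives

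$$\int\eta\,e^{Tf}\big(T|\nabla f|^2-\nu_ff\big)\,p_i=0 .$$

This is impossible for large $T$, because $|\nabla f|$ is bounded below on the support of $\eta$.

When $h$ does not depend on $x_i$, block $i$ is independent of the others. *All* its marginal eigenfunctions then have zero residual.

Now assume the stated inequalities. We show by induction that $\rho_r=0$ whenever $E_r\le\theta_{k-1}$. If $E_r$ is one of $\theta_1,\dots,\theta_{k-1}$, this follows from Lemma 2. If not, every marginal eigenfunction of rate $E_r$ belongs to a block with $\theta_i<E_r$. That block is independent of the others, by the induction hypothesis and the argument above, so again $\rho_r=0$.

Hence $h$ depends only on $x_k$. Since $p$ and $q$ have the same $k$-th marginal, $h=1$. The converse is immediate. ∎

### A.5 Proof of Theorem 3

Put $\chi=\|h-1\|_q$. The function $t\log t-t+1$ has second derivative at least $\kappa$ on $(0,1/\kappa]$, and is at most $(t-1)^2$. Hence

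$$\tfrac\kappa2\chi^2\le I(p)\le\chi^2 .$$

We may assume $\chi>0$.

**Part (a).** For a multiplicative eigenfunction $F$, the eigenvalue equation for $q$ gives

$$R_F(v)=\int(h-1)(\nabla F\cdot\nabla v-\nu_FFv)\,q .$$

So $\|R_F\|\le C\chi$ for any fixed finite family of such functions.

We also need the following semicontinuity. For fixed $m$ and $\eta>0$, we have $\nu_m(p)\ge\nu_m(q)-\eta$ once $\chi$ is small enough, uniformly over $\kappa\le h\le1/\kappa$.

If this fails, take violating densities $p^{(j)}$ with $\chi\to0$. Their first $m$ eigenfunctions are bounded in $H^1(M)$. Along a subsequence they converge weakly in $H^1$ and strongly in $L^2$. The densities are uniformly bounded and converge to $q$ in $L^2$, so the limits are orthonormal in $L^2(q)$.

For each fixed linear combination $u^{(j)}$, with limit $u$, we have $\sqrt{p^{(j)}}\,\nabla u^{(j)}\rightharpoonup\sqrt q\,\nabla u$ weakly in $L^2$. Therefore $Q_q(u,u)\le(\nu_m(q)-\eta)\|u\|_q^2$ on an $m$-dimensional space. This contradicts the min–max principle.

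Fix $l\le r$. Since $\delta_l\le E_l$, we may assume that $\chi$ is small. Let $n$ be the number of multiplicative eigenfunctions with rate *at most* $E_l$. The two facts above allow us to apply Lemma 4, with $c=\sqrt\kappa$ and $\epsilon=C\chi$.

For $m=n_l+1$, it gives $|\delta_l|\le C\chi$, which is the first bound. It also gives $u\in W_{E_l}$ such that $z=u-\psi_m$ satisfies $\|z\|_H\le C\chi$.

Let $B(v,w)=Q_p(v,w)-\nu_m(p)\langle v,w\rangle_p$. Since $B(\psi_m,\cdot)=0$,

$$|B(u,u)|=|B(z,z)|\le C\chi^2 .$$

If $E_l$ is non-resonant, $u$ depends on one block. Then $Q_p(u,u)=E_l\|u\|_p^2$, so $B(u,u)=\delta_l\|u\|_p^2$. As $\|u\|_p\ge\frac12$ for small $\chi$, we obtain $|\delta_l|\le C\chi^2$.

**Part (b).** Write $\operatorname{div}_qX=q^{-1}\operatorname{div}(qX)$. For a marginal eigenfunction $f$ and smooth $v$,

$$R_f(v)=\int h\,\operatorname{div}_q(v\nabla f)\,q . \tag{9}$$

The manifold $M$ is closed and connected, and $\int(h-1)q=0$. So there is a smooth $\phi$ with $\operatorname{div}_q\nabla\phi=h-1$ and $\|\phi\|_{H^2}\le C\chi$.

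Let $S=\sum_f\nabla f\otimes\nabla f$, summed over the marginal eigenfunctions with rate at most $E_r$. By hypothesis $S$ is invertible everywhere, and it depends only on the marginals and $r$. Put $v_f=\nabla f\cdot S^{-1}\nabla\phi$. Then $\nabla\phi=\sum_fv_f\nabla f$. Since $h\le1/\kappa$, we also have $\|v_f\|_H\le C\chi$.

By (9),

$$\chi^2=\int h(h-1)\,q=\sum_fR_f(v_f)\le C\rho_r\,\chi .$$

Theorem 1 now gives $I(p)\le\chi^2\le C\rho_r^2\le CD_r$. ∎

### A.6 Proof of Theorem 4

On $[0,\ell]$, the nonconstant Neumann eigenfunctions of $-\partial_y^2-\beta\partial_y$ are

$$e^{-\beta y/2}\Big(\cos\omega y+\frac{\beta}{2\omega}\sin\omega y\Big),\qquad\omega=\pi b/\ell,\quad b\ge1,$$

with rates $\beta^2/4+\omega^2$. Let $b=0$ index the constant. The same formulas hold on $[0,1]$, with index $a$. Write $F_{ab}$ for the products, which are the eigenfunctions of $L_{q^\beta}$.

Two distinct pairs with equal $b$ have distinct rates. Two pairs with different $b$ have equal rates for at most one $\ell$. Fix $\ell$ outside this countable set, so that the spectrum is simple.

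Let $\mathcal G$ be the space of smooth $g$ with $\int g\,p_1\,dx=0$ for all $y$ and $\int g\,p_2\,dy=0$ for all $x$. For small $g\in\mathcal G$, the density $p=q(1+g)$ is positive and has the required marginals.

On any finite-dimensional subspace of $\mathcal G$, a simple rate of $L_{p^\beta}$ depends smoothly on $g$ near zero [13, Chapter VII]. Differentiating the weak eigenvalue equation shows that the differential of the rate belonging to $F_{ab}$ is a positive multiple of

$$g\mapsto\int g\,\Phi_{ab}\,q^\beta,\qquad\Phi_{ab}=|\nabla F_{ab}|^2-\nu_{F_{ab}}F_{ab}^2=-\tfrac12L_{q^\beta}(F_{ab}^2). \tag{10}$$

Here $L_{q^\beta}$ acts as a differential expression. We claim that these functionals, for $(a,b)\ne(0,0)$, are linearly independent on $\mathcal G$.

Suppose that a finite combination vanishes. Then $\Psi=q^{\beta-1}\sum c_{ab}\Phi_{ab}$ is orthogonal to $\mathcal G$ in $L^2(q)$. Subtracting from $\Psi$ its two conditional means and adding its mean gives its orthogonal projection onto $\mathcal G$. This projection must vanish, so $\Psi$ is a function of $x$ plus a function of $y$. In particular, $\partial_x\partial_y\Psi=0$.

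Put $\zeta_0=\xi_0=0$, and for $a,b\ge1$ put

$$\zeta_a=-\beta+2\pi\mathrm ia,\qquad\xi_b=-\beta+2\pi\mathrm ib/\ell .$$

Each $F_{ab}^2$ is a finite sum of complex exponentials. It contains $e^{\zeta_ax+\xi_by}$ with a nonzero coefficient, and no other $F_{a'b'}^2$ contains this exponential.

The operator $-L_{q^\beta}$ multiplies this exponential by $\zeta_a(\zeta_a+\beta)+\xi_b(\xi_b+\beta)$. The real part of this factor is $-4\pi^2(a^2+b^2/\ell^2)\ne0$.

Multiplication by $q^{\beta-1}$ then shifts the exponents to $\zeta_a+\beta-1$ and $\xi_b+\beta-1$. Both are nonzero, since each either has a nonzero imaginary part or equals $\beta-1$. This is the only place where $\beta\ne1$ is used.

The distinguished exponential therefore survives $\partial_x\partial_y$. Distinct exponentials are linearly independent, so every $c_{ab}$ is zero. This proves the claim.

It follows that on a suitable $m$-dimensional subspace of $\mathcal G$, the map

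$$g\mapsto\big(\nu_2(p^\beta),\dots,\nu_m(p^\beta)\big)\in\mathbb R^{m-1}$$

is a submersion at zero. Its level set through zero is locally a curve, and any other point of this curve near zero gives the first density. Its image contains a neighborhood of its value at zero, which gives the second. ∎

## References

[1] V. Ambarzumian. Über eine Frage der Eigenwerttheorie. *Zeitschrift für Physik*, 53, 1929.

[2] S. Amizadeh, H. Valizadegan, and M. Hauskrecht. Factorized diffusion map approximation. In *AISTATS*, 2012.

[3] I. Babuška and J. Osborn. Eigenvalue problems. In *Handbook of Numerical Analysis*, volume II, 1991.

[4] X. Cheng and D. Zhou. Eigenvalues of the drifted Laplacian on complete metric measure spaces. *Communications in Contemporary Mathematics*, 19, 2017.

[5] R. R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21, 2006.

[6] T. A. Courtade and M. Fathi. Stability of the Bakry–Émery theorem on $\mathbb R^n$. arXiv:1807.09845.

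[7] T. A. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707.

[8] G. De Philippis and A. Figalli. Rigidity and stability of Caffarelli's log-concave perturbation theorem. arXiv:1605.09702.

[9] G. Eskin, J. Ralston, and E. Trubowitz. On isospectral periodic potentials in $\mathbb R^n$, I and II. *Communications on Pure and Applied Mathematics*, 37, 1984.

[10] R. Fergus, Y. Weiss, and A. Torralba. Semi-supervised learning in gigantic image collections. In *NIPS*, 2009.

[11] C. S. Gordon and T. Kappeler. On isospectral potentials on tori. *Duke Mathematical Journal*, 63, 1991.

[12] M. Kac. Can one hear the shape of a drum? *American Mathematical Monthly*, 73, 1966.

[13] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[14] W. Liu. Fermi isospectrality for discrete periodic Schrödinger operators. arXiv:2106.03726.

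[15] B. Nadler, S. Lafon, R. R. Coifman, and I. G. Kevrekidis. Diffusion maps, spectral clustering and reaction coordinates of dynamical systems. *Applied and Computational Harmonic Analysis*, 21, 2006.

[16] J. Serres. Stability of the Poincaré constant. arXiv:2105.12607.

[17] J. Serres. Stability of higher order eigenvalues in dimension one. *Stochastic Processes and their Applications*, 2023.

[18] A. Singer. Spectral independent component analysis. *Applied and Computational Harmonic Analysis*, 21, 2006.

[19] S. Zhang, A. Moscovich, and A. Singer. Product manifold learning. In *AISTATS*, 2021.
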